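# ON EXACTLY MINIMAX CURVE ESTIMATION BY LOCAL MEDIANS AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

Local medians are known to be nearly minimax in large samples. We solve the finite-sample problem under Huber's criterion, the larger of the probabilities of overshooting and undershooting by a given amount. For Lipschitz curves on any metric space, with unknown error laws that may vary between observations, a weighted median of the data split into pairs is exactly minimax among all estimators, for every sample size and every design. We then determine how far this phenomenon extends. For an arbitrary class of curves observed on a replicated design, the limiting minimax risk is that of a Gaussian model with a least favourable nonlinear link. Among convex symmetric classes invariant under constants, the modulus of continuity always gives the correct risk if and only if the class contains certain tent functions in its closure. On the usual scale of smoothness, it gives the correct constant up to one derivative and an unattainable one beyond.

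**1. Introduction.** Fan and Hall (1994) asked how much is lost by smoothing with local medians. They considered a Lipschitz curve and an unknown error density, equicontinuous and bounded below at its median, and bounded the asymptotic minimax efficiency of the triangular-kernel median below by 0.813. They expected similar results for smoother curves, with constants governed by the modulus of continuity. This leaves two questions. Which estimator is actually best? And for which classes of curves does the modulus govern median regression?

The Gaussian theory shows what a complete answer would look like. Let

$$Y_i=g(x_i)+\varepsilon_i,\qquad 1\le i\le n,$$

where the $x_i$ are fixed points of a set $\mathcal X$ and $g$ belongs to a class $\mathcal G$. We wish to estimate $g(x_0)$. Following Huber (1968), fix a tolerance $c>0$ and put

$$R(T)=\sup\,\max\big[P\{T>g(x_0)+c\},\ P\{T<g(x_0)-c\}\big],\qquad R^*=\inf_T R(T). \tag{1.1}$$

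The supremum is over all admissible curves and error laws. Thus $T-c$ and $T+c$ are confidence limits, each of level $1-R(T)$. Suppose that the errors are independent $N(0,\sigma^2)$ and that $\mathcal G$ is convex, symmetric and invariant under the addition of constants. Then

$$R^*=\Phi(-z),\qquad z^2=\sigma^{-2}\inf\Big\{\sum_i g(x_i)^2:\ g\in\mathcal G,\ g(x_0)\ge c\Big\}. \tag{1.2}$$

See Donoho (1994) and Armstrong and Kolesár (2018). The formula is exact for each $n$, and $z$ is a rescaled inverse of the modulus of continuity.

Now let the errors be independent, each with an unknown law in

$$\mathcal F=\{\text{laws with median zero and a density that is at least } f \text{ on } [-\tau,\tau]\}. \tag{1.3}$$

We assume no symmetry, moments, continuity or common distribution. For the class $\mathcal G_a=\{g:|g(x)-g(0)|\le a|x|\}$ of Fan and Hall, put $u_i=(c-a|x_i|)_+$. We show that

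$$\text{the weighted median of the } 2n \text{ numbers } Y_i\pm u_i, \text{ with weights } -\log(1-4fu_i), \tag{1.4}$$

is exactly minimax for $g(0)$. The ordinary triangular-kernel median comes within $O(n^{-1/3})$ of its risk in the usual asymptotic regime. Its asymptotic efficiency under (1.1) is therefore 1, and the limiting risk is given by (1.2) with $\sigma=1/(2f)$.

One might expect the last statement to hold for every convex class. It does not, and we characterise the classes for which it does. The obstruction is that errors which are *more* concentrated than (1.3) requires can make estimation harder. They leave each pair of curves at least as easy to distinguish, but they destroy the convexity on which (1.2) rests. This happens for every order of smoothness above one.

The device of inverting a minimax test is due to Huber (1968), who treated a location parameter under contamination. Huber and Strassen (1973) gave the general theory of least favourable pairs, and Rieder (1989) obtained a finite-sample minimax estimator of a regression coefficient. For curves, Sacks and Ylvisaker (1978) found minimax linear estimators, and Juditsky and Nemirovski (2009) obtained finite-sample optimality up to a factor in convex models. Young, Shah and Samworth (2026) adapt to an unknown smooth error law, with mean squared error asymptotically within a factor 1.69 of the minimax value for smoothness at most one. Sign-based procedures with finite-sample validity are given by Dümbgen and Johns (2004), Yohai and Zamar (2004) and Coudin and Dufour (2009). We know of no earlier exact minimax result for a curve under (1.3), and of no converse of the kind proved here.

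Section 2 states the results, Section 3 discusses their scope, and Section 4 contains the proofs.

**2. Bounds for the probability of deviation.** Estimators may be randomised and may take the values $\pm\infty$. Unless stated otherwise, the errors are independent with laws in $\mathcal F$. Define

$$b(x)=\sup_{g\in\mathcal G}|g(x)-g(x_0)|\in[0,\infty],\qquad u_c(x)=\{c-b(x)\}_+ .$$

We call $u_c$ the *tent* of height $c$, and write $u_i=u_c(x_i)$.

CONDITION 2.1. $\mathcal G=-\mathcal G$, and for every $c>0$ the tent $u_c$ can be approximated arbitrarily well by members of $\mathcal G$ on each finite subset of $\mathcal X$.

The condition holds for $\mathcal G_a$. It also holds for the Lipschitz ball of any metric space, and so for Hölder classes of exponent at most one in any dimension. We take the tolerance small enough that

$$2c\le\tau<(2f)^{-1}-2c. \tag{2.1}$$

In particular, $4fc<1/2$. Put $w_i=-\log(1-4fu_i)$, and let $\widehat\theta$ minimise

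$$\sum_{i=1}^n w_i\big(|Y_i-u_i-\theta|+|Y_i+u_i-\theta|\big). \tag{2.2}$$

If the minimisers form an interval, choose one of its endpoints by a fair coin. Up to constants, the $i$th term is the insensitive loss of Vapnik (1995), with a tube of half-width $u_i$.

THEOREM 2.1. *Assume Condition* 2.1 *and* (2.1). *Let $S=\sum w_iV_i$, where the $V_i$ are independent and take the values $-1,0,1$ with probabilities $\frac12,\ 2fu_i,\ \frac12-2fu_i$. Then, for every $n$ and every design,*

$$R(\widehat\theta)=R^*=P(S>0)+\tfrac12P(S=0). \tag{2.3}$$

Let $\widetilde\theta$ be any minimiser of $\sum u_i|Y_i-\theta|$. For $\mathcal G_a$ this is the estimator of Fan and Hall, with bandwidth $c/a$. Write $\|u\|^2=\sum u_i^2$.

COROLLARY 2.1. *Suppose also that $u\ne0$, and put $z=2f\|u\|$ and $\kappa=\max u_i/\|u\|$. For an absolute constant $C$,*

$$\Phi(-z)-C\kappa\le R^*\le R(\widetilde\theta)\le\Phi(-z)+C\kappa .$$

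Exactness does not depend on the particular class $\mathcal F$. Replace it by arbitrary tail bounds,

$$P(\varepsilon_i>t)\le A_i(t),\qquad P(\varepsilon_i<-t)\le B_i(t),\qquad t\ge0, \tag{2.4}$$

where $A_i,B_i:[0,\infty)\to[0,1]$ are continuous and nonincreasing, and $A_i(0)+B_i(0)\ge1$. This covers other quantiles and gross-error contamination. When $u_i>0$, define two laws on $[-u_i,u_i]$ by

$$P_i^-(Y>y)=A_i(y+u_i),\quad -u_i\le y<u_i;\qquad P_i^+(Y<y)=B_i(u_i-y),\quad -u_i<y\le u_i .$$

Let $M_i=P_i^-+P_i^+$, and let $\pi_i$ be the nondecreasing function closest to $dP_i^+/dM_i$ in $L_2(M_i)$. Take a version with values in $[0,1]$, and extend it by its end values outside $[-u_i,u_i]$. With $0/0=0$, put

$$\Lambda(\theta)=\prod_{u_i>0}\pi_i(Y_i-\theta)\Big/\prod_{u_i>0}\{1-\pi_i(Y_i-\theta)\}.$$

Let $T_{\lambda,\gamma}$ equal $\sup\{\theta:\Lambda(\theta)\ge\lambda\}$ with probability $\gamma$, and $\sup\{\theta:\Lambda(\theta)>\lambda\}$ otherwise.

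THEOREM 2.2. *Assume Condition* 2.1, *and let the errors be independent and subject only to* (2.4). *For each $\alpha\in(0,1)$ there are $\lambda$ and $\gamma$ such that $T_{\lambda,\gamma}$ minimises $\sup P\{T<g(x_0)-c\}$ among all estimators satisfying $\sup P\{T>g(x_0)+c\}\le\alpha$.*

We return to $\mathcal F$ and consider an arbitrary class $\mathcal G$. A *replicated design* has fixed sites $\xi_1,\dots,\xi_k$, with $\lceil N\nu_j\rceil$ observations at $\xi_j$, where $\nu_j>0$ and $N\to\infty$. In such a design we take

$$f=\tfrac12N^{-1/2},\qquad \tau=\tfrac12N^{1/2}.$$

This is the usual local rescaling of the responses, and it allows $\mathcal G$ and $c$ to stay fixed. Call a function $m:\mathbb R\to\mathbb R$ a *link* if it is locally absolutely continuous with $m'\ge1$. For known links $m=(m_1,\dots,m_k)$, let $R_G(m)$ be the minimax risk (1.1) based on independent observations

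$$Z_j\sim N\big(m_j\{g(\xi_j)\},\ 1/\nu_j\big),\qquad 1\le j\le k. \tag{2.5}$$

THEOREM 2.3. *For every nonempty class $\mathcal G$, every $c>0$ and every replicated design,*

$$\lim_{N\to\infty}R^*=\sup_m R_G(m).$$

*The same holds if* (1.1) *is replaced on both sides by the maximal expectation of a bounded lower semicontinuous loss, such as truncated absolute deviation.*

Formula (1.2) corresponds to the identity links. The next theorem says when these are least favourable. Let $R_2$ denote the two-point bound. This is the supremum, over pairs of admissible laws of the data whose values of $g(x_0)$ differ by more than $2c$, of the minimax error in testing one against the other. Clearly $R_2\le R^*$.

THEOREM 2.4. *Let $\mathcal G$ be nonempty, convex, symmetric and invariant under the addition of constants. The following are equivalent.*

(a) *Condition* 2.1 *holds.*

(b) *$R^*=R_2$ for every design and all $c,f,\tau$ satisfying* (2.1).

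(c) *For every $c>0$ and every replicated design, $R^*\to\Phi(-z)$, where*

$$z^2=\inf\Big\{\sum_j\nu_jg(\xi_j)^2:\ g\in\mathcal G,\ g(x_0)\ge c\Big\}.$$

The same division appears in the customary asymptotics for curves. Let $x_0=0$, and let $x_1,x_2,\dots$ be a realisation of independent variables with a common density $d$ that is continuous and positive at 0. For $s>0$ define

$$\mathcal G_{s,a}=\{g:\ |g(x)-p(x)|\le a|x|^s\text{ for all }x,\text{ for some polynomial }p\text{ of degree}<s\}.$$

The cases $s=1$ and $s=2$ are the two classes of Fan and Hall. Put

$$I_s=\min_{p(0)=1,\ \deg p<s}\int\big(|p(r)|-|r|^s\big)_+^2\,dr .$$

Fix $t>0$, and fix $f,\tau$ with $f\tau\le1/4$. Set

$$c=t\,n^{-s/(2s+1)},\qquad z^2=4f^2d(0)\,a^{-1/s}\,t^{2+1/s}I_s .$$

Then $\Phi(-z)$ is the risk predicted by the modulus of continuity, with $\sigma=1/(2f)$; compare Donoho and Liu (1991).

THEOREM 2.5. *For almost every design sequence,*

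$$\lim_{n\to\infty}R^*=\Phi(-z)\quad\text{if } s\le1,\qquad \liminf_{n\to\infty}R^*>\Phi(-z)\quad\text{if } s>1.$$

*The strict inequality persists if the error densities are also bounded above by $Kf$, for any fixed $K>1$.*

REMARK 2.1. Take $s=1$ and $\alpha<1/2$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The least tolerance at which any estimator has risk at most $\alpha$ is asymptotic to

$$\{3az_\alpha^2/8f^2d(0)n\}^{1/3},$$

and $\widetilde\theta$ attains it asymptotically. Two-sided intervals are almost settled as well. We show after the proof of Corollary 2.1 that

$$\sup P\{|\widetilde\theta-g(0)|>c\}\le\Phi(-z)+\Phi(-2z)+o(1), \tag{2.6}$$

whereas no estimator does better than $\Phi(-z)+o(1)$. For 95% coverage, $z=1.65$ suffices and $z\ge1.644$ is necessary. Since $c$ is proportional to $z^{2/3}$, no fixed-length 95% interval is asymptotically shorter than the one centred at the local median by more than 0.3%.

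REMARK 2.2. Theorems 2.1 and 2.2 remain true for dependent errors, provided that (1.3) or (2.4) holds conditionally on $\varepsilon_1,\dots,\varepsilon_{i-1}$. Their upper bounds concern expectations of monotone functions of the errors. In these, $\varepsilon_n,\varepsilon_{n-1},\dots$ may be replaced in turn by independent dominating variables.

REMARK 2.3. Symmetry of $\mathcal G$ can be dropped for classes of the form $\{g:g(x)-g(y)\le\Delta(x,y)\text{ for all }x,y\}$, where $\Delta$ is finite, vanishes on the diagonal and satisfies the triangle inequality. Monotone Lipschitz curves are an example. Put $b^+=\Delta(\cdot,x_0)$ and $b^-=\Delta(x_0,\cdot)$. Subtract $(b^+-b^-)/2$ from the data, and use $b=(b^++b^-)/2$. Theorems 2.1 and 2.2 then hold with the same proofs. The lower bounds use the curves $g=c'-b^-$ and $\min(g,b^+-c')$, whose half-difference is $u_{c'}$, with $c'\downarrow c$.

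**3. Discussions.** We record two special cases of Theorem 2.2, and then two limitations of our results.

*Identically distributed errors.* Take $A_i(t)=B_i(t)=\frac12e^{-2ft}$, with $\lambda=1$ and $\gamma=1/2$. Then $\log\Lambda(\theta)$ is $4f$ times

$$\sum_i\max\{-u_i,\min(Y_i-\theta,u_i)\},$$

so the minimax estimator is Huber's, with a corner that follows the tent. Here $\Lambda(0)$ is also the likelihood ratio between the curves $\pm u_c$ under independent double exponential errors. The estimator therefore remains exactly minimax when the errors are required to share one law. Its risk could not be reduced even if that law were known to be double exponential.

*Confidence limits that assume only a zero median.* Take $A_i\equiv\frac12$ and $B_i(t)=F(-t)$, where $F$ is a continuous, strictly increasing distribution function with median zero. Then $\pi_i$ is constant on $(-u_i,u_i]$, and $T_{\lambda,\gamma}-c$ is an ordinary weighted quantile of the numbers $Y_i-b(x_i)$, with weights

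$$\log\big[\{1-F(-2u_i)\}/F(-2u_i)\big].$$

It is a valid lower confidence limit for all errors with median zero. Among such limits it minimises the maximal probability of falling below $g(x_0)-2c$, even when this probability is computed only for errors with the common law $F$. To see this, pair $F(\cdot-u_i)$ with the same law reweighted to have mass $\frac12$ on each side of $-u_i$. The likelihood ratio is again $\Lambda(0)$. This is the classical argument for the optimality of the sign test [Lehmann and Romano (2005), Section 3.8].

*Mean absolute deviation.* We have not found the exact minimax constant for curves under the $L_1$-loss of Fan and Hall. Under (1.3) and (2.1) alone, that risk is infinite. Two constant curves arbitrarily far apart can be given error laws for which the distributions of each observation overlap by a fixed amount. Either a bounded loss, such as (1.1), or a further restriction on the model is needed.

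*Smoother curves.* Fan and Hall conjectured that Epanechnikov weights play the same role for $s=2$ as triangular weights do for $s=1$. If $g'(0)$ is known, Condition 2.1 holds after the tangent is subtracted, and Corollary 2.1 confirms this under (1.1). If it is unknown, Theorem 2.5 shows that no estimator attains the predicted constant over $\mathcal F$.

This does not refute the conjecture under their assumptions, because our unfavourable errors are neither identically distributed nor equicontinuous. It shows that some such assumption is necessary beyond one derivative, although none is needed up to one. The links in (2.5) are related to the nonlinear limits of $L_1$-regression found by Knight (1998). The resulting obstruction resembles those of Hirano and Porter (2012) for nondifferentiable functionals. We do not know the size of the gap in Theorem 2.5.

**4. Proofs.**

PROOF OF THEOREM 2.1. Put $\psi_i(y)=\{\operatorname{sgn}(y-u_i)+\operatorname{sgn}(y+u_i)\}/2$ and $\theta_+=g(x_0)+c$. The convex function (2.2) is almost surely differentiable at $\theta_+$, with derivative $-2D$, where $D=\sum w_i\psi_i(Y_i-\theta_+)$. If $D<0$, all minimisers lie to the left of $\theta_+$. If $D=0$, the smallest is at most $\theta_+$. Hence

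$$P(\widehat\theta>\theta_+)\le P(D>0)+\tfrac12P(D=0).$$

When $u_i>0$,

$$Y_i-\theta_+\le\varepsilon_i+b(x_i)-c=\varepsilon_i-u_i. \tag{4.1}$$

The variable $\psi_i(\varepsilon_i-u_i)$ equals $-1$ with probability $\frac12$. It equals 1 with probability $P(\varepsilon_i>2u_i)\le\frac12-2fu_i$, because $2u_i\le\tau$. Thus $D$ is stochastically smaller than $S$. Undershoot is treated symmetrically, so $R(\widehat\theta)$ is at most the right side of (2.3).

For the lower bound, let $0\le v<1/(4f)$ and $L=(2f)^{-1}-v$. Define

$$p_v(y)=f\,I(-L<y<v)+\frac{f}{1-4fv}\,I(v<y<L),\qquad p_{-v}(y)=p_v(-y).$$

Each piece has mass $\frac12$, so $p_{\pm v}$ is a density with median $\pm v$. After centring, it belongs to $\mathcal F$ whenever $\tau<(2f)^{-1}-2v$. Moreover, $p_v$ is continuous in $L_1$ as a function of the signed parameter $v$.

Apply Condition 2.1 with a height slightly above $c$. This gives $g\in\mathcal G$ with $g(x_0)>c$ and with $v_i=g(x_i)$ arbitrarily close to $u_i$. By (2.1), the densities $\prod p_{v_i}$ and $\prod p_{-v_i}$ are admissible for $g$ and $-g$. The event $T<0$ is an undershoot under the first, and $T\ge0$ is an overshoot under the second. Letting $v_i\to u_i$, we obtain

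$$R^*\ge R_2\ge\frac12\int\min\Big(\prod_i p_{u_i},\ \prod_i p_{-u_i}\Big). \tag{4.2}$$

On their common support, $\log(p_{u_i}/p_{-u_i})=w_i\psi_i$. When $u_i>0$, the variable $\psi_i(Y_i)$ has the law of $V_i$ under $p_{-u_i}$, and that of $-V_i$ under $p_{u_i}$. The right side of (4.2) therefore equals that of (2.3). □

PROOF OF COROLLARY 2.1. We begin with a bound that will be used again.

LEMMA 4.1. *Let $s_i$ be independent signs with $P(s_i=1)\ge\frac12+ft_i$, where $0\le ft_i\le\frac14$. For nonnegative $u_i$, not all zero,*

$$P\Big(\sum u_is_i\le0\Big)\le\Phi\Big(-2f\sum u_it_i/\|u\|\Big)+C\max u_i/\|u\|.$$

PROOF. By monotonicity we may assume that $P(s_i=1)=\frac12+ft_i$. The sum then has mean $2f\sum u_it_i\ge0$ and variance between $\frac34\|u\|^2$ and $\|u\|^2$. Apply the Berry–Esseen theorem. □

Put $r_i=g(x_i)-g(x_0)$. When $u_i>0$, both $c-r_i$ and $c+r_i$ lie in $[u_i,2c]$. Almost surely, $\widetilde\theta>\theta_+$ implies $\sum u_i\operatorname{sgn}(\theta_+-Y_i)\le0$. By Lemma 4.1 and symmetry, the overshoot and undershoot probabilities of $\widetilde\theta$ are at most

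$$\Phi(-z_\mp)+C\kappa,\qquad\text{where } z_\mp=2f\sum u_i(c\mp r_i)/\|u\|\ge z. \tag{4.3}$$

This proves the upper bound.

For the lower bound put $a_i=4fu_i$ and $\bar a=\max a_i=2z\kappa<\frac12$. Then

$$a_i\le w_i\le a_i+a_i^2,\qquad EV_i=-a_i/2,\qquad \operatorname{var}V_i\ge1-a_i .$$

Hence $-ES/(\operatorname{var}S)^{1/2}\le z(1+\bar a)(1-\bar a)^{-1/2}\le z+6z^2\kappa$. By (2.3) and the Berry–Esseen theorem,

$$R^*\ge\Phi(-z-6z^2\kappa)-C\kappa .$$

Since $z^2\Phi'(z)$ is bounded, the result follows. □

In the setting of Remark 2.1, $c\sum u_i/\|u\|^2\to3/2$, so that $z_-+z_+\to3z$. The function $\Phi(-\,\cdot)$ is convex on $[0,\infty)$, and so (4.3) gives (2.6).

PROOF OF THEOREM 2.2. Fix $i$ with $u_i>0$ and drop the subscript. Since $\pi$ is a projection onto a convex cone,

$$\int h\,(dP^+-\pi\,dM)\le0$$

for every bounded nondecreasing $h$. If $\phi$ is Lipschitz, then $\pi\pm t\phi(\pi)$ is nondecreasing for small $t$, so the integral vanishes for $h=\phi(\pi)$. Put $Q^+=\pi M$ and $Q^-=(1-\pi)M$. These facts show that:

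(i) $Q^+$ and $Q^-$ are probability laws;

(ii) $Q^+$ is stochastically larger than $P^+$, and $Q^-$ is stochastically smaller than $P^-$;

(iii) $\pi(Y)$ has the same law under $Q^\pm$ as under $P^\pm$.

The likelihood ratio of $\prod Q_i^+$ to $\prod Q_i^-$ is $\Lambda(0)$. Choose $\lambda,\gamma$ so that the Neyman–Pearson test

$$\varphi=I\{\Lambda(0)>\lambda\}+\gamma I\{\Lambda(0)=\lambda\}$$

has size $\alpha$, and let $\beta(\alpha)$ be its error of the second kind. The function $\beta$ is convex, and hence continuous on $(0,1)$.

The test $\varphi$ is nondecreasing in each observation. Thus $T=T_{\lambda,\gamma}$ satisfies

$$P(T>\theta)\le E\varphi(Y-\theta)\le P(T\ge\theta).$$

By (4.1) and (2.4), $Y_i-\theta_+$, truncated to $[-u_i,u_i]$, is stochastically smaller than $P_i^-$. In view of (iii), $P(T>\theta_+)\le\alpha$. In the same way, $P\{T<g(x_0)-c\}\le\beta(\alpha)$.

For the converse, (ii) shows that $Y+u_i$ under $Q_i^-$, and $Y-u_i$ under $Q_i^+$, are errors of one sign that satisfy (2.4). Take $g$ and $v_i$ as in the proof of Theorem 2.1, and generate data for the curves $\pm g$ as follows.

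If $u_i>0$, multiply an observation from $Q_i^\pm$ by $v_i/u_i$. If $u_i=0$, use the same law for both curves. Let it be supported on $\pm|v_i|$, and give the upper point a probability in $[1-B_i(0),A_i(0)]$.

By continuity of $A_i$ and $B_i$, the resulting errors exceed the bounds (2.4) by at most $\eta$, where $\eta\to0$ as $v\to u$. Moving the outermost probability $\eta$ of each error to zero restores (2.4), and changes each joint law by at most $n\eta$ in total variation.

Now let $T$ be any estimator whose overshoot probability is at most $\alpha$. The event $T\ge0$ yields a test of $\prod Q_i^-$ against $\prod Q_i^+$ of size at most $\alpha+n\eta$. So the maximal undershoot probability of $T$ is at least $\beta(\alpha+n\eta)-n\eta$. Let $\eta\to0$. □

PROOF OF THEOREM 2.3. The first step is to realise any link by errors in $\mathcal F$. All quantities in the following lemma may depend on $n$.

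LEMMA 4.2. *Let $m_1,\dots,m_n$ be links with $m_i(0)=0$. Suppose that $f\tau\le\frac14$ and that*

$$e=f\max_i\{m_i(M)-m_i(-M)\}\to0 .$$

*For large $n$ there are continuous laws $Q_i$ with median zero, and laws $P_{i,v}$, $|v|\le M$, under which the law of $Y_i-v$ is in $\mathcal F$, with the following property. If $|v_i|\le M$, $\mu_i=2fm_i(v_i)$ and $\sum\mu_i^2=O(1)$, then under $Q=\prod Q_i$,*

$$\sum_i\log\frac{dP_{i,v_i}}{dQ_i}(Y_i)=\sum_i\mu_i\operatorname{sgn}Y_i-\frac12\sum_i\mu_i^2+o_p(1). \tag{4.4}$$

*If all $m_i'\le K'$, the densities are at most $\{1+o(1)\}K'f$.*

PROOF. Put $f_1=(1+4e)f$. Give $Q_i$ the density $f_1m_i'$ on $[-M,M]$. Give it the density $f_1$ on two adjoining intervals, whose lengths are chosen to put mass $\frac12$ on each side of zero. These lengths are at least $(2f_1)^{-1}-e/f$, which exceeds $\tau$ for large $n$.

Let $\bar\mu=2f_1m_i(v)$, so that $|\bar\mu|\le4e$ for large $n$. Define

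$$dP_{i,v}/dQ_i=\{1-\bar\mu\operatorname{sgn}(y-v)\}^{-1}.$$

Since $Q_i(-\infty,v]=(1+\bar\mu)/2$, this law has mass $\frac12$ on each side of $v$. Its density is at least $f_1/(1+4e)=f$ on $[v-\tau,v+\tau]$, and it satisfies the stated upper bound.

The log-likelihood ratio is $\bar\mu\operatorname{sgn}(Y_i-v)+\bar\mu^2/2+O(|\bar\mu|^3)$. Under $Q_i$, the variable $\bar\mu\{\operatorname{sgn}(Y_i-v)-\operatorname{sgn}Y_i\}$ has mean $-\bar\mu^2$ and variance at most $2|\bar\mu|^3$. Summing gives (4.4). □

*Lower bound.* Fix the links, assuming without loss that $m_j(0)=0$. Use $m_j$ for every observation at $\xi_j$, and let $M\to\infty$ so slowly that $e\to0$. Let $Z_{N,j}$ be the sum of the signs of the observations at $\xi_j$, divided by $\nu_jN^{1/2}$. Under $Q$, the $Z_{N,j}$ are asymptotically independent $N(0,1/\nu_j)$. For each fixed $g$, the right side of (4.4) is

$$\sum_j\nu_j\big[m_j\{g(\xi_j)\}Z_{N,j}-\tfrac12m_j\{g(\xi_j)\}^2\big]+o_p(1).$$

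Given estimators $T_N$, pass to a subsequence along which their risks approach the lower limit and $(T_N,Z_N)$ converges in law under $Q$, in $[-\infty,\infty]\times\mathbb R^k$. By Le Cam's third lemma [van der Vaart (1998), Theorem 6.6], it also converges under each $g$. In the limit $(T,Z)$, the vector $Z$ follows (2.5), and the conditional law of $T$ given $Z$ does not depend on $g$. Thus $T$ is a randomised estimator in (2.5). The error events in (1.1) are open, so the portmanteau theorem gives $R_G(m)\le\liminf R(T_N)$.

*Upper bound.* Let $\mathcal M$ be a countable set of links, dense for locally uniform convergence. For each $m\in\mathcal M^k$, choose an estimator $T_m$ whose risk in (2.5) is at most $R_G(m)+\eta$.

At each site $\xi$ we shall construct a link $\widehat m\in\mathcal M$ from a pilot sample, and a statistic $Z$ from the remaining observations. Given the pilot sample, the law of $Z$ will be within $o_p(1)$ of $N(\widehat m\{g(\xi)\},1/\nu)$ in total variation, uniformly over the model. The sites are independent, so $T_{\widehat m}(Z)$ will have risk at most $\sup_mR_G(m)+\eta+o(1)$, as required.

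Consider one site. Let it have $n'=\lceil N\nu\rceil$ observations with distribution functions $H_i$ and common median $y_0=g(\xi)$. Let $H$ be the average of the $H_i$, and put

$$m=2N^{1/2}(H-\tfrac12),\qquad I=\{y:|m(y)|\le N^{1/8}\}.$$

For large $N$, $I$ is a compact interval of $H$-probability $N^{-3/8}$, on which $m'\ge1$. Select the pilot sample by independent Bernoulli variables $D_i$ with mean $q=N^{-1/6}$, and put

$$\widetilde m(y)=2N^{1/2}\Big\{(n'q)^{-1}\sum_iD_i\,I(Y_i\le y)-\tfrac12\Big\}.$$

Then $\widetilde m(y_0)=O_p(N^{1/12})$. For $y\in I$, the variable $\widetilde m(y)-\widetilde m(y_0)$ has mean $m(y)$ and variance $O(N^{-5/24})$.

Let $\delta=1/\log N$. Apply Chebyshev's inequality at the endpoints of $I$ and at the $O(N^{1/8}/\delta)$ points of $I$ where $m$ is a multiple of $\delta$, and interpolate by monotonicity. With probability $1-O(N^{-1/12}\delta^{-3})$,

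$$\sup_I|\widetilde m-\widetilde m(y_0)-m|\le2\delta. \tag{4.5}$$

Consequently, with probability tending to one, the observable interval $J=\{|\widetilde m|\le N^{1/8}/2\}$ contains $y_0$ and lies in $I$, and some member of $\mathcal M$ is within $3\delta$ of $\widetilde m$ on $J$. Let $\widehat m$ be the first such member, or a fixed member if there is none. Let $\widehat y$ be its zero. By (4.5), $\widehat m$ changes sign on $J$, so $\widehat y\in J$. Comparing values at $y_0$ and $\widehat y$ gives

$$\widehat m(y_0)=-m(\widehat y)+o_p(1). \tag{4.6}$$

Put $L=\sum(1-D_i)\operatorname{sgn}(Y_i-\widehat y)$. Given the pilot sample, this is a sum of independent signs with mean

$$-n'N^{-1/2}m(\widehat y)-\sum_iD_i\{1-2H_i(\widehat y)\}.$$

When $\widehat y\in I$, we have $|1-2H_i(\widehat y)|\le2P(Y_i\in I)$. The last sum is therefore $O_p(n'qN^{-3/8})=o_p(N^{1/2})$. The same bound shows that the conditional variance of $L$ is $n'\{1+o_p(1)\}$.

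A sum of independent Bernoulli variables with variance $\sigma^2$ is within $O(1/\sigma)$, in total variation, of the discretised normal law with the same mean and variance [Chen, Goldstein and Shao (2011), Chapter 7]. Let $U$ be independent and uniform on $(-1,1)$. By (4.6), $Z=N^{1/2}(L+U)/n'$ has the required property.

The lower bound used only lower semicontinuity of the loss, and the upper bound only its boundedness. This proves the last assertion as well. □

PROOF OF THEOREM 2.4. The obstruction rests on the following observation.

LEMMA 4.3. *Let $\mu\ne0$ and $\mu^*$ be Euclidean vectors with $\langle\mu,\mu^*\rangle<\|\mu\|^2$. The minimax error in testing $N(-\mu,I)$ against $\{N(\mu,I),N(\mu^*,I)\}$ exceeds $\Phi(-\|\mu\|)$.*

PROOF. A minimax test exists, by weak compactness. Suppose that its errors at $\pm\mu$ are at most $\Phi(-\|\mu\|)$. By the uniqueness part of the Neyman–Pearson lemma, it equals $I(\langle\mu,Z\rangle>0)$ almost everywhere. Its error at $\mu^*$ is then $\Phi(-\langle\mu,\mu^*\rangle/\|\mu\|)>\Phi(-\|\mu\|)$. □

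*(a) implies (b).* This follows from (2.3) and (4.2).

*(b) implies (c).* A replicated design satisfies (2.1) for large $N$. Taking identity links in Theorem 2.3 gives $\lim R^*\ge\Phi(-z)$. It remains to show that $R_2\le\Phi(-z)+o(1)$, and we may assume $z>0$.

Suppose $g_1(x_0)-g_2(x_0)>2c$. Then $v=(g_1-g_2)/2$ belongs to $\mathcal G$, and $v(x_0)>c$. Put $t_i=\min\{|v(x_i)|,M\}$, where $M^2\min\nu_j=z^2$. Then $2f\|t\|\ge z$ and $\max t_i/\|t\|=O(N^{-1/2})$. Decide between the curves by the sign of

$$\sum_it_i\operatorname{sgn}\{v(x_i)\}\operatorname{sgn}\{Y_i-\tfrac12(g_1+g_2)(x_i)\}.$$

By Lemma 4.1, both errors are at most $\Phi(-z)+O(N^{-1/2})$, uniformly over the pair and the error laws.

*(c) implies (a).* Fix sites $\xi_1,\dots,\xi_k$, and write $b_j=b(\xi_j)$. Let $\mathcal K$ be the closure of

$$\{(g(\xi_1),\dots,g(\xi_k)):\ g\in\mathcal G,\ g(x_0)>c\}.$$

Let $y^*=y^*(\nu)$ minimise $\sum\nu_jy_j^2$ over this closed convex set. The minimum is $z^2$, and $y^*$ is unique and continuous in $\nu\in(0,\infty)^k$. In (2.5), the event $T\ge0$ gives a test of $-\mathcal K$ against $\mathcal K$. Gaussian power functions are continuous, so the errors of this test are at most the risk of $T$.

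Suppose that $y_j^*\ne0$ and that some $y\in\mathcal K$ has $y_j\operatorname{sgn}y_j^*<-|y_j^*|$. Let $m_j$ be the identity on $[-|y_j^*|,|y_j^*|]$ and have slope $K$ outside that interval. Let the other links be the identity. Then $m(\pm y^*)=\pm y^*$, while

$$\sum_l\nu_l\,y_l^*\,m_l(y_l)\to-\infty\qquad\text{as }K\to\infty .$$

Lemma 4.3 gives $R_G(m)>\Phi(-z)$ for large $K$. By Theorem 2.3, this contradicts (c).

The $j$th coordinate is unbounded above on $\mathcal K$, and its infimum is $c-b_j$. We conclude that, for all $j$ and $\nu$,

$$y_j^*\ge0,\qquad\text{and}\qquad y_j^*>0\ \text{ implies }\ y_j^*\ge b_j-c. \tag{4.7}$$

We now show by induction on $k$ that every tent can be approximated on the sites. Take $\xi_1=x_0$ and $0=b_1\le\dots\le b_k$. If $b_k=0$, the constant $c$ will do. This includes the case $k=1$.

Suppose next that $c<b_k$. Then $\mathcal K$ contains a point whose $k$th coordinate is zero, so $y_k^*\to0$ as $\nu_k\to\infty$. By (4.7), the continuous function $y_k^*$ is nonnegative and avoids the interval $(0,b_k-c)$. Hence $y_k^*=0$ for *every* $\nu$.

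Now set $\nu_1=\dots=\nu_{k-1}=1$ and let $\nu_k\to0$. By the induction hypothesis,

$$\limsup\sum_{j<k}(y_j^*)^2\le\sum_{j<k}(c-b_j)_+^2 .$$

On the other hand, $y_j^*\ge(c-b_j)_+$ for each $j$, by (4.7) and the definition of $b_j$. So $y^*$ converges to the tent at all $k$ sites.

Finally, if $0<b_k<\infty$, letting $c\uparrow b_k$ gives the tent of height $b_k$. On these sites, every higher tent differs from it by a constant. □

PROOF OF THEOREM 2.5. Let $h$ be a deterministic sequence of exact order $n^{-1/(2s+1)}$, and let $\phi$ be bounded and measurable with compact support. Bernstein's inequality and the Borel–Cantelli lemma give

$$(nh)^{-1}\sum_i\phi(x_i/h)\to d(0)\int\phi\qquad\text{almost surely}. \tag{4.8}$$

If $s\le1$, Condition 2.1 holds with $b(x)=a|x|^s$. Taking $h=(c/a)^{1/s}$ in (4.8) shows that $2f\|u\|\to z$ and $\kappa=O(n^{-s/(2s+1)})$. Corollary 2.1 gives the first assertion.

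Let $s>1$. The integral defining $I_s$ is a continuous and coercive function of the coefficients, so it has a minimiser $p$. For $\lambda\ge0$ put

$$G_\lambda(r)=\operatorname{sgn}\{p(r)+\lambda r\}\,\big(|p(r)+\lambda r|-|r|^s\big)_+,\qquad W=G_0 .$$

These functions are continuous, have compact support and equal 1 at the origin. We have $\int W^2=I_s$. Since $p(r)+\lambda r$ is an admissible polynomial for every real $\lambda$, minimality gives $\int rW(r)\,dr=0$. Together with $|G_\lambda(r)-p(r)-\lambda r|\le|r|^s$, this shows that $\int WG_\lambda$ is bounded in $\lambda$.

Fix $K'\in(1,K)$, and put $B=\max|W|$. Define links

$$\ell_r(y)=y-(K'-1)(-y-B)_+\,I\{W(r)>0\}.$$

Then $\ell_r\{\pm W(r)\}=\pm W(r)$. On an interval just to the left of the origin, $W>0$ and $G_\lambda\to-\infty$ as $\lambda\to\infty$. We may therefore fix $\lambda$ so that $G^*(r)=\ell_r\{G_\lambda(r)\}$ satisfies

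$$\int WG^*<\int W^2. \tag{4.9}$$

Put $c'=(1+n^{-1})c$ and $h=(c'/a)^{1/s}$. The three curves

$$-c'W(x/h),\qquad c'W(x/h),\qquad c'G_\lambda(x/h)$$

belong to $\mathcal G_{s,a}$, and their values at the origin are $-c'$, $c'$ and $c'$. Apply Lemma 4.2 with $m_i(y)=c'\ell_{x_i/h}(y/c')$ and with $M$ a large multiple of $c$. For large $n$, the resulting error densities are at most $Kf$.

By (4.8), the inner products of the three vectors $(\mu_i)$ converge to those of

$$-zI_s^{-1/2}W,\qquad zI_s^{-1/2}W,\qquad zI_s^{-1/2}G^*$$

in $L_2(\mathbb R)$. Since $\max|\mu_i|\to0$, the sums of signs in (4.4) are jointly asymptotically normal.

For any estimators $T_n$, the event $T_n\ge0$ tests the first curve against the other two, with errors at most $R(T_n)$. Apply the subsequence argument from the lower bound in Theorem 2.3 to the indicator of this event. It yields a test in the problem of Lemma 4.3, with $\|\mu\|=z$, whose errors are at most $\liminf R(T_n)$. The hypothesis of that lemma is (4.9). Choosing $T_n$ with $R(T_n)\le R^*+n^{-1}$ gives $\liminf R^*>\Phi(-z)$. □
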